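# A sharp threshold for variational community detection in similarity networks

Claude

*Autonomous unpublished manuscript*

## Public summary

■ Determine when the Gaussian weighted block model recovers well-separated clusters from a kernel similarity matrix, under conditions on the tails and the variance floor.

■ Obtain explicit thresholds for equidistant clusters.

■ Show that the fit can merge two arbitrarily distant clusters, and that one additional community repairs it.

**Abstract:** Liu, Zhang and Li study the consistency of a variational estimator for the Gaussian weighted stochastic block model and apply it to the similarities $\exp(-|x_i-x_j|)$ of gene expression profiles. Such weights are dependent, so their theory does not cover this application. We determine how far consistency extends to it. We consider the global maximizer of their objective for the kernels $\exp(-|x-y|^q)$, $q\ge1$, and mixtures of $K$ clusters in fixed dimension whose separation diverges relative to their spread. Under a large deviation condition on the tails, and with a variance floor that does not bind, a geometric partition problem decides consistency except in the case of a tie. We find the threshold explicitly for equidistant clusters with a convex tail rate. Below it, the estimator merges two clusters and leaves one community almost empty. This can happen for Gaussian clusters even when every within-cluster similarity exceeds every between-cluster similarity. Whenever our criterion gives failure, fitting $K+1$ communities is consistent.

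**Keywords:** weighted network; similarity matrix; variational estimation; model misspecification; sharp threshold

**2020 Mathematics Subject Classification:** 62H30; 62F12; 60F10

## 1 Introduction

Many weighted networks are built from feature vectors by applying a kernel to pairwise distances. Weighted stochastic block models (WSBMs) [1, 2] are a natural way to cluster them. Liu et al. [3] give each block its own Gaussian mean and variance, and study the consistency of the variational estimator while allowing the variances to approach zero. Their real application is a network of this kind, with weights $\exp(-|x_i-x_j|)$ averaged over four replicates.

The relevant literature falls into two groups. The first assumes that edges are independent given the communities. It contains the consistency and asymptotic normality of variational estimators [4, 5], optimal error exponents for variational EM [6], and optimal rates and exact recovery thresholds for weighted models [7, 8]. The second treats networks built from mixture data, and gives guarantees for spectral methods [9, 10]. Block models have been fitted to similarity matrices experimentally [11], but we know of no recovery threshold for the estimator of Ref. [3] on such data.

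One might expect the dependence to be harmless once the clusters are far apart. However, take three equally likely Gaussian clusters of standard deviation $\tau$ at the corners of an equilateral triangle, with the kernel $\exp(-|x-y|^2)$. Let the sample size, and then the side length, tend to infinity. We show that the misclassified fraction tends to $0$ if $\tau<1/4$ and to $1/3$ if $\tau>1/4$. With the kernel of Ref. [3] and three or more equally likely Student clusters, the estimator fails in the same limit for every non-collinear arrangement of the centers.

The cause is that a few tail points determine the variance of each between-cluster block. Moving these points to a community of their own reduces all such variances at once, and the gain can exceed the cost of merging two clusters. We compute both quantities and obtain matching conditions for success and failure.

The closest earlier idea is due to Hennig [12], who showed that remote outliers can capture a component of a fitted mixture. Our data are uncontaminated, and the decisive points lie between the clusters. Related effects are the chaining of single linkage [13] and the density bias of kernel $K$-means [14]. Our exponential estimates use the Laplace method of large deviations [15].

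Section 2 describes the data and the estimator, and Section 3 simplifies the objective. Section 4 states the main results, which Section 5 evaluates in examples. Section 6 concludes. The proofs are in the Appendix.

## 2 Weighted stochastic block model for similarity networks

Fix $K\ge2$, $q\ge1$, positive probabilities $\pi_1,\dots,\pi_K$, and distinct points $v_1,\dots,v_K\in\mathbb R^m$ with $\max_{r,s}|v_r-v_s|=1$. The labels $g(i)$ are independent with law $\pi$, and

$$x_i=\Delta v_{g(i)}+\tau Z_i,\qquad d_{ij}=|x_i-x_j|,\qquad a_{ij}=\exp(-d_{ij}^{\,q}).\tag{1}$$

The $Z_i$ are i.i.d. with a fixed law and independent of the labels. The separation $\Delta$ and the spread $\tau$ may depend on $n$, and any bandwidth can be absorbed into them. The kernel of Ref. [3] has $q=1$. We write

$$L=\Delta^q,\qquad y_i=x_i/\Delta,\qquad \xi_i=y_i-v_{g(i)}.$$

We call the true groups *clusters* and the fitted groups *communities*. With $M$ communities, the objective in Eq. (5) of Ref. [3] is

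$$\mathcal L(\beta,\Theta)=-\sum_{i=1}^n\sum_{k=1}^M\beta_{ik}\log\frac{\beta_{ik}}{\alpha_k}+\sum_{i<j}\sum_{k,l=1}^M\beta_{ik}\beta_{jl}\log f_{kl}(a_{ij}).\tag{2}$$

Each row of $\beta$ is a probability vector, and $f_{kl}=f_{lk}$ is the $\mathcal N(\mu_{kl},\sigma_{kl}^2)$ density with $T_n^{-1}\le\sigma^2_{kl}\le T_n$. The vector $\alpha$ may be restricted to any set of probability vectors containing the uniform one.

Let $(\hat\beta,\hat\Theta)$ come within $o_P(n^2L)$ of $\sup\mathcal L$, and put $\hat g(i)=\arg\max_k\hat\beta_{ik}$. This includes the variational estimator defined in Ref. [3]. It also includes the most probable labeling under the maximum likelihood parameters, which comes within $n\log M$ of the supremum. The error is

$$\operatorname{err}(\hat g)=\min_\phi\frac1n\#\{i:\hat g(i)\ne\phi(g(i))\},$$

where $\phi:[K]\to[M]$ is injective. Limits may be taken along any sequence $n\to\infty$, and "w.h.p." means with probability tending to one.

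## 3 Reduction of the variational objective

**Assumption 1.** $Z_1$ has a bounded density and $E|Z_1|^q<\infty$. Moreover, $\inf_n\tau>0$ and $\Delta/\tau\to\infty$.

**Assumption 2.** $2L\le\log T_n=o(L\sqrt n)$.

Under Assumption 1, $L\to\infty$ and the nearest-center rule has vanishing error. Assumption 2 says that the variance floor is no larger than the squared similarity of any two centers. Its upper bound prevents blocks with very few edges from dominating the objective.

Put $N=n(n-1)$ and

$$w_{kl}=\frac1N\sum_{i\ne j}\beta_{ik}\beta_{jl},\qquad S_{kl}=\frac1N\sum_{i\ne j}\beta_{ik}\beta_{jl}a_{ij}^2,\qquad \ell_{kl}=\frac1N\sum_{i\ne j}\beta_{ik}\beta_{jl}\log f_{kl}(a_{ij}).$$

The second term of Eq. (2) equals $\frac N2\sum_{k,l}\ell_{kl}$.

**Lemma 1.** Under Assumptions 1 and 2, there is $E_n=o_P(L)$ such that, for all $\beta$, $\Theta$ and all blocks with $w_{kl}>0$,

$$\ell_{kl}\le-\frac{w_{kl}}2\log\frac{S_{kl}}{w_{kl}}+E_n.$$

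Lemma 1 shows that fitting the block means gains nothing at the leading order. The objective is governed by second moments, which are sensitive to the closest pairs of points in a block.

## 4 Theoretical results

Let $\mathcal H$ be the convex hull of $v_1,\dots,v_K$. The last assumption describes how the sample thins out between the centers.

**Assumption 3.** There is a nondecreasing $J:[0,1]\to[0,\infty]$ with $J(0)=0$ such that the following hold for $I(y)=J(\min_r|y-v_r|)$.

(i) If $y\in\mathcal H$, $I(y)<\infty$ and $\eta>0$, then $\#\{i:|y_i-y|<\eta\}$ tends to infinity in probability and is w.h.p. at least $ne^{-L(I(y)+\eta)}$.

(ii) If $u\in(0,1]$ and $b<J(u)$, then w.h.p. $\#\{i:|\xi_i|\ge u\}\le ne^{-bL}$.

**Lemma 2.** Suppose Assumption 1 holds, and let $R=\Delta/\tau$.

(a) Let $Z_1$ have density proportional to $\exp(-|z|^p/p)$, where $p\ge1$. Suppose that $R^p/(pL)\to\lambda\in[0,\infty]$ and $(p\log n)^{1/p}/R\to u_0\in[0,\infty]$. Then Assumption 3 holds with the convex function given by $J(u)=\lambda u^p$ for $0<u\le u_0$ and $J(u)=\infty$ for $u>u_0$.

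(b) Let $\tau$ be fixed and $L=O(\log n)$. If the density $f$ of $Z_1$ satisfies $\inf_{|z|\le t}f(z)=e^{-o(t^q)}$ as $t\to\infty$, then Assumption 3 holds with $J\equiv0$.

Part (a) covers Gaussian and Laplace clusters, and its two limits always exist along subsequences. The cutoff $u_0$ is the range of the sample. Part (b) covers Student clusters with more than $q$ degrees of freedom.

### 4.1 A criterion for consistency in estimating community structure

For $y,y'\in\mathcal H$ and $U,U'\subseteq\mathcal H$, define

$$\Gamma(y,y')=|y-y'|^q+\frac{I(y)+I(y')}2,\qquad \Gamma(U,U')=\inf_{y\in U,\,y'\in U'}\Gamma(y,y').$$

Three numbers govern the estimator:

$$V_0=\sum_{r<s}\pi_r\pi_s|v_r-v_s|^q,\qquad V_{\rm sep}=\sup_{U_1,\dots,U_K}\sum_{r<s}\pi_r\pi_s\Gamma(U_r,U_s),$$

$$V_{\rm mer}=\max_{r<s}\sum_{t<t'}\pi_t\pi_{t'}\operatorname{dist}(G_t,G_{t'})^q .$$

The supremum is over all partitions of $\mathcal H$ with $v_r\in U_r$. In the maximum, $G_r=G_s=\{v_r,v_s\}$ and $G_t=\{v_t\}$ for the other $t$.

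Thus $V_{\rm sep}$ is the best score when the clusters are kept apart and must share the tail points. The score $V_{\rm mer}$ comes from merging two clusters and giving the tail points to the freed community. We always have $V_{\rm sep}\le V_0$ and $V_{\rm mer}<V_0$.

**Proposition 1.** Under Assumptions 1–3, $\sup\mathcal L/(n^2L)$ converges in probability to $\max\{V_{\rm sep},V_{\rm mer}\}$ if $M=K$, and to $V_0$ if $M=K+1$.

**Theorem 1.** Suppose Assumptions 1–3 hold.

(a) If $M=K$ and $V_{\rm sep}>V_{\rm mer}$, then $\operatorname{err}(\hat g)\to0$ in probability.

(b) If $M=K$ and $V_{\rm sep}<V_{\rm mer}$, then $\operatorname{err}(\hat g)\ge\min_r\pi_r-o_P(1)$.

(c) If $M=K+1$ and $V_{\rm sep}<V_0$, then $\operatorname{err}(\hat g)\to0$ in probability.

Theorem 1 decides consistency for arbitrary centers and proportions, apart from the tie $V_{\rm sep}=V_{\rm mer}$. Part (c) applies whenever part (a) does not. Hence at least one of the choices $M=K$ and $M=K+1$ is always consistent, but it need not be the true number of clusters.

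### 4.2 Explicit thresholds

We next decide the criterion in two settings. Put

$$W=\sum_{r<s}\pi_r\pi_s,\quad W_*=\min_{r<s}\pi_r\pi_s,\quad \rho_*=1-\frac{W_*}W,\quad \rho=\inf_{0\le u\le1/2}\{(1-2u)^q+J(u)\}.$$

For equal proportions, $\rho_*=1-1/\binom K2$.

**Theorem 2.** Suppose Assumptions 1–3 hold with $J$ convex. Let $M=K\ge3$ and $|v_r-v_s|=1$ for all $r\ne s$.

(a) If $\rho>\rho_*$, then $V_{\rm sep}>V_{\rm mer}$ and $\operatorname{err}(\hat g)\to0$ in probability.

(b) If $\rho<\rho_*$, then $V_{\rm sep}<V_{\rm mer}$ and $\operatorname{err}(\hat g)\to\min_r\pi_r$ in probability. After $o_P(n)$ labels are changed, one community is empty, one is the union of two clusters $r,s$ with $\pi_r\pi_s=W_*$, and the rest are the other clusters.

In Theorem 2, the kernel, the tails and the sample size enter only through $\rho$, while $\rho_*$ depends only on the proportions. The next result shows that failure does not require a symmetric arrangement.

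**Theorem 3.** Suppose Assumptions 1–3 hold with $J\equiv0$. Let $q=1$, $M=K\ge3$ and $\pi_r=1/K$. If the centers are not collinear, then $V_{\rm sep}<V_{\rm mer}$, and so $\operatorname{err}(\hat g)\ge1/K-o_P(1)$.

## 5 Examples

Throughout this section, $M=K\ge3$, the proportions are equal and the centers are equidistant. We say that the estimator *recovers* or *merges* according to the conclusion of Theorem 2(a) or 2(b).

**Example 1.** Let $q=1$ and $Z_1\sim\mathcal N(0,I_m)$, and suppose Assumptions 1 and 2 hold. Define

$$\Delta_n^*=\begin{cases}K(K-1)\,\tau^2,&2\tau^2\le\log n,\\[2pt] \binom K2\big(\tau\sqrt{8\log n}-\log n\big),&2\tau^2>\log n.\end{cases}$$

The estimator recovers if $\liminf\Delta/\Delta_n^*>1$ and merges if $\limsup\Delta/\Delta_n^*<1$.

In the first regime, the clusters must therefore be $K(K-1)\tau$ standard deviations apart. The nearest-center rule needs only a diverging number of standard deviations.

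**Example 2.** In Example 1, take

$$K=15,\qquad m\ge14,\qquad \tau^2=\frac{\log n}{1000},\qquad\Delta=\frac{\log n}5,\qquad T_n=n^{2/5}.$$

Then w.h.p. $a_{ij}>n^{-1/10}$ holds exactly when $g(i)=g(j)$, yet $\operatorname{err}(\hat g)\to1/15$ in probability.

This example uses the kernel of Ref. [3] and a sequence $T_n$ allowed by its Theorem 1. Thresholding the matrix gives the true clusters as disjoint cliques, while the variational estimator loses a whole cluster.

**Example 3.** Fix $\tau$, and let $T_n\to\infty$ with $\log T_n\le\sqrt n$. Let $n\to\infty$ first and $\Delta\to\infty$ second. Table 1 gives the limit of the error in probability.

**Table 1.** Limiting error for clusters of fixed shape and spread.

| $q$ | Clusters | $\rho$ | Error $\to0$ | Error $\to1/K$ |
|---|---|---|---|---|
| 1 | Gaussian | $1$ | all $\tau$ | never |
| 1 | Laplace ($p=1$) | $\min\{1,\frac1{2\tau}\}$ | $\tau<\frac{K(K-1)}{2(K+1)(K-2)}$ | $\tau>\frac{K(K-1)}{2(K+1)(K-2)}$ |
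| 1 | Student, more than 1 degree of freedom | $0$ | never | all $\tau$ |
| 2 | Gaussian | $\frac1{1+8\tau^2}$ | $\tau^2<\frac1{4(K+1)(K-2)}$ | $\tau^2>\frac1{4(K+1)(K-2)}$ |

## 6 Conclusions

Consistency of the Gaussian WSBM does not carry over to similarity networks merely because the clusters are well separated. Under Assumptions 1–3, it holds when $V_{\rm sep}>V_{\rm mer}$ and fails when the inequality is reversed. In the latter case, one spare community restores it.

These results are asymptotic and concern global or nearly global maximizers. They do not describe a run of variational EM that stops at a local maximum, nor the particular yeast data of Ref. [3]. The tie $V_{\rm sep}=V_{\rm mer}$, a binding variance floor and growing dimension remain open.

## Appendix

The letter $B$ denotes constants that do not depend on $n$.

**Proof of Lemma 1.** For $b\ge0$, let

$$h_b(d)=\min\Big\{q\log_+\frac1{|d-b|},\ \frac12\log T_n\Big\},\qquad H_n=\sup_{b\ge0}\frac1N\sum_{i\ne j}h_b(d_{ij}).$$

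We first show that $H_n=o_P(L)$. Given $x_2$ and $g(1)$, the event $|d_{12}-b|\le\epsilon$ places $Z_1$ in a spherical shell of thickness at most $2\epsilon/\tau$. Any sphere meets the ball $\{|z|\le t\}$ in area at most $Bt^{m-1}$, because the intersection lies on the boundary of a convex subset of that ball. By Assumption 1,

$$P(|d_{12}-b|\le\epsilon)\le B(\epsilon t^{m-1}+t^{-1}).$$

Taking $t=\epsilon^{-1/m}$ gives the bound $B\epsilon^{1/m}$, so $\sup_bEh_b(d_{12})\le B$.

Let $Q_n$ be the empirical distribution function of the $d_{ij}$, and let $Q=EQ_n$. As in Ref. [16], $Q_n$ is an average of empirical distribution functions of $n'=\lfloor n/2\rfloor$ independent distances. Each of these differs from $Q$ by more than $\epsilon$ in supremum norm with probability at most $2e^{-2n'\epsilon^2}$ [17]. Hence $E\|Q_n-Q\|_\infty\le Bn^{-1/2}$. The superlevel sets of $h_b$ are intervals, so Assumption 2 gives

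$$H_n\le B+\|Q_n-Q\|_\infty\log T_n=o_P(L).$$

Now fix a block and drop its indices. Let $\bar a=e^{-b^q}\le1$ and $s^2$ be the mean and variance of the $a_{ij}$ under weights proportional to $\beta_{ik}\beta_{jl}$. Put $\bar s^2=\max\{s^2,T_n^{-1}\}$. Maximizing over $\mu$ and $\sigma^2\ge T_n^{-1}$ gives $\ell\le-\frac w2\log\bar s^2$.

Since $|e^x-1|\ge\frac12\min\{1,|x|\}$ and $|d^q-b^q|\ge|d-b|^q$,

$$(a_{ij}-\bar a)^2+T_n^{-1}\ge\tfrac14\bar a^2e^{-2h_b(d_{ij})}.$$

Averaging over the block and using Jensen's inequality gives $2\bar s^2\ge\frac14\bar a^2e^{-2H_n/w}$. Therefore $S/w=\bar a^2+s^2\le9e^{2H_n/w}\bar s^2$. The lemma follows with $E_n=H_n+\log3$. ∎

**Proof of Lemma 2.** The count in Assumption 3(i) is binomial. If its mean diverges, it is w.h.p. at least half its mean. Let $v_r$ be a center nearest to $y$, and put $u=|y-v_r|$. When $u=0$, the mean is at least $(\pi_r-o(1))n$, which suffices.

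(a) Suppose that $u>0$ and $J(u)<\infty$, so that $\lambda<\infty$ and $u\le u_0$. We may take $\eta<u$. The ball of radius $\eta$ about $y-v_r$ contains a ball of radius $\eta/4$ whose points have norm at most $u'=u-\eta/2$. For large $n$, the mean count is therefore at least $n\exp(-R^pu'^p/p)$. This diverges because $u'<u_0$, and it is at least $ne^{-L(J(u)+o(1))}$. Thus (i) holds.

For (ii), we have $P(|\xi_1|\ge u)=\exp\{-(1+o(1))R^pu^p/p\}$. If $u>u_0$, this is $o(1/n)$ and the count is w.h.p. zero. Otherwise, Markov's inequality gives the claim.

(b) The mean count in (i) is at least $ne^{-o(L)}=n^{1-o(1)}$. Condition (ii) is trivial for $b<0$. ∎

**Proof of Proposition 1.** Let $V$ denote the claimed limit. By Assumption 1, $n^{-1}\sum_i|\xi_i|^q\to0$ in probability. In particular, only $o_P(n)$ nodes have $|\xi_i|>\eta$, for each fixed $\eta>0$.

*Step 1: lower bounds.* Suppose a hard assignment satisfies $S_{kl}\le e^{-2Lb_{kl}}$ for symmetric numbers $b_{kl}\in[0,1]$. The value $b_{kl}=0$ is always admissible. Choose $\alpha$ uniform, $\mu_{kl}=0$ and $\sigma_{kl}^2=e^{-2Lb_{kl}}$, as Assumption 2 permits. Then $\ell_{kl}\ge w_{kl}Lb_{kl}-2$, so

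$$\frac{\sup\mathcal L}{n^2L}\ge\sum_{k<l}w_{kl}b_{kl}-o(1).\tag{A1}$$

Put the nodes with $|\xi_i|>\eta$ in community $M$. Group the others by cluster, merging the pair that attains $V_{\rm mer}$ if $M=K$. The distance between two such groups of points $y_i$ is at least the distance between their sets of centers, minus $2\eta$. Letting $\eta\to0$ in (A1) gives the lower bound $V_{\rm mer}$ for $M=K$, and $V_0$ for $M=K+1$.

Next, fix a partition $(U_r)$ with $v_r\in U_r$, and let $\eta<\min_{r\ne s}|v_r-v_s|$. Divide $\mathcal H$ into finitely many measurable cells of diameter at most $\eta$, with each center interior to its cell relative to $\mathcal H$. Represent each cell by a point of its closure that is nearest to $\{v_1,\dots,v_K\}$.

Project $y_i$ onto $\mathcal H$, and let $z_i$ represent the cell containing the projection. Assign node $i$ to community $r$ if $z_i\in U_r$. The community proportions then tend to $\pi$. Projection is a contraction, so

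$$|y_i-y_j|\ge|z_i-z_j|-2\eta,\qquad |\xi_i|\ge\min_r|z_i-v_r|.$$

By Assumption 3(ii), w.h.p. each representative $z$ receives at most $n\exp\{-L(\min\{I(z),2\}-\eta)\}$ nodes. Sum over pairs of representatives, noting that $\Gamma(U_r,U_s)\le1$. For $r\ne s$, this gives

$$S_{rs}\le B\exp\{-2L(\Gamma(U_r,U_s)-(2q+1)\eta)\}.$$

Apply (A1), let $\eta\to0$, and take the supremum over partitions. This gives the lower bound $V_{\rm sep}$.

*Step 2: limits of the estimator.* Every subsequence has a further subsequence along which the following countably many statements hold almost surely.

- The cluster proportions tend to $\pi$, $n^{-1}\sum_i|\xi_i|^q\to0$, and $E_n/L\to0$.
- The optimization gap is $o(n^2L)$, and $\liminf\mathcal L(\hat\beta,\hat\Theta)/(n^2L)\ge V$.
- For every rational open ball $O$ and rational $b>\inf_{O\cap\mathcal H}I$, the number of $y_i$ in $O$ diverges and is eventually at least $ne^{-bL}$.

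Fix such an outcome. By compactness and diagonal extraction, any further subsequence has one along which the limits

$$C_{rk}=\lim\frac1n\sum_{i:g(i)=r}\hat\beta_{ik},\qquad D_{kl}=\lim\Big(-\frac{\log S_{kl}(\hat\beta)}{2L}\Big)\in[0,\infty]$$

exist. We can also arrange that, for every rational ball $O$, one community $k(O)$ eventually maximizes $\sum_{y_i\in O}\hat\beta_{ik}$. It suffices to prove the proposition and the theorems along such sequences.

Let $I(y)<\infty$. Say that community $k$ is *present* at $y$ if, for every $\eta>0$, eventually

$$\sum_{i:|y_i-y|<\eta}\hat\beta_{ik}\ge\max\{2,\ ne^{-L(I(y)+\eta)}\}.$$

Some community is present at every such $y$: take one that equals $k(O)$ for arbitrarily small rational balls containing $y$. Also, $k$ is present at $v_r$ whenever $C_{rk}>0$.

Suppose $k$ is present at $y$ and $l$ is present at $y'$, and let $n_1,n_2$ be the corresponding sums. Then $NS_{kl}\ge n_1(n_2-1)\exp\{-2L(|y-y'|+2\eta)^q\}$. Letting $n\to\infty$ and then $\eta\to0$ gives

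$$D_{kl}\le\Gamma(y,y').\tag{A2}$$

In particular, including when $r=s$,

$$D_{kl}\le|v_r-v_s|^q\quad\text{if }C_{rk}C_{sl}>0.\tag{A3}$$

*Step 3: upper bound.* Put $\omega_k=\sum_rC_{rk}$, so that $w_{kl}\to\omega_k\omega_l$. If this limit is positive, Lemma 1 gives $\limsup\ell_{kl}/L\le\omega_k\omega_lD_{kl}$. If it is zero, Lemma 1 and Jensen's inequality give

$$\frac{\ell_{kl}}L\le\frac1N\sum_{i\ne j}\hat\beta_{ik}\hat\beta_{jl}|y_i-y_j|^q+o(1)\le3^{q-1}\Big(w_{kl}+\frac2n\sum_i|\xi_i|^q\Big)+o(1)\to0.$$

Call $\kappa:[K]\to[M]$ a *selection* if $C_{r\kappa(r)}>0$ for all $r$, and set

$$F(\kappa)=\sum_{r<s}\pi_r\pi_sD_{\kappa(r)\kappa(s)}.$$

The first term of Eq. (2) is nonpositive, and pairs within one cluster contribute zero by (A3). Hence

$$V\le\limsup\frac{\mathcal L(\hat\beta,\hat\Theta)}{n^2L}\le\sum_{\text{selections }\kappa}F(\kappa)\prod_r\frac{C_{r\kappa(r)}}{\pi_r}.\tag{A4}$$

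The weights on the right are positive and sum to one. We claim that every selection has $F(\kappa)\le V$. For $M=K+1$, this follows from (A3). For $M=K$, there are two cases.

- If $\kappa(r)=\kappa(s)$ for some $r\ne s$, this community is present at both $v_r$ and $v_s$. Then (A3) gives $F(\kappa)\le V_{\rm mer}$.
- If $\kappa$ is bijective, color each $v_r$ by $\kappa(r)$. Color every other point of $\mathcal H$ by a community present there, choosing arbitrarily where $I=\infty$. Let $U_r$ be the set of points with color $\kappa(r)$. By (A2), $D_{\kappa(r)\kappa(s)}\le\Gamma(U_r,U_s)$, so $F(\kappa)\le V_{\rm sep}$.

This proves the proposition. By (A4), it also proves that

$$F(\kappa)=V\quad\text{for every selection }\kappa.\tag{A5}$$

∎

**Proof of Theorem 1.** If $C_{rk}=0$, only $o(n)$ nodes of cluster $r$ have $\hat g(i)=k$, since each such node has $\hat\beta_{ik}\ge1/M$. It is therefore enough to identify the supports of the rows of $C$.

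(a) By (A5) and the two cases above, every selection is injective. The $K$ rows thus have disjoint nonempty supports in $[K]$, which must be singletons.

(b) No selection is injective. Hence, for every bijection $\phi$, there is an $r$ with $C_{r\phi(r)}=0$. Almost all of that cluster is misclassified under $\phi$.

(c) By (A3) and (A5), $D_{kl}=|v_r-v_s|^q>0$ whenever $r\ne s$ and $C_{rk}C_{sl}>0$. Since $D_{kk}=0$ when $\omega_k>0$, the rows have disjoint supports.

Suppose these supports cover all $K+1$ communities. Color $\mathcal H$ as above, starting from any selection. Let $U_r$ consist of the points whose color lies in the support of row $r$. Then (A2) gives $\Gamma(U_r,U_s)\ge|v_r-v_s|^q$, which contradicts $V_{\rm sep}<V_0$. The supports therefore cover only $K$ communities and are singletons. ∎

**Proof of Theorem 2.** Here $V_{\rm mer}=W-W_*=W\rho_*$.

(a) Take the Voronoi partition of $\mathcal H$. Let $y\in U_r$ and $y'\in U_s$, with $r\ne s$, lie at distances $u$ and $u'$ from their centers. By convexity and monotonicity of $J$,

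$$\Gamma(y,y')\ge(1-u-u')_+^q+J\big(\tfrac{u+u'}2\big)\ge\rho.$$

Thus $V_{\rm sep}\ge W\rho>V_{\rm mer}$, and Theorem 1(a) applies.

(b) Choose $u_*\in(0,1/2]$ with $\rho':=(1-2u_*)^q+J(u_*)<\rho_*$. For $x,x'\in[0,1]$ and $r\ne s$, convexity gives

$$\Gamma\big(v_r+xu_*(v_s-v_r),\ v_s+x'u_*(v_r-v_s)\big)\le1-(1-\rho')\frac{x+x'}2,\tag{A6}$$

$$I(y)\le\rho'x\quad\text{if }|y-v_r|\le xu_*.\tag{A7}$$

Fix any partition with $v_r\in U_r$, and define

$$\theta_r=\min\Big\{1,\frac{\operatorname{dist}(v_r,\mathcal H\setminus U_r)}{u_*}\Big\},\qquad\delta_{rs}=1-\Gamma(U_r,U_s),\qquad\Lambda=\sum_{r<s}\pi_r\pi_s\delta_{rs}.$$

The set $U_r$ contains $v_r$ and all points of $\mathcal H$ at distance less than $\theta_ru_*$ from it. So (A6) yields

$$\delta_{rs}\ge(1-\rho')(\theta_r+\theta_s)/2\quad\text{for all }r\ne s.\tag{A8}$$

If $\theta_r<1$, some other set $U_s$ contains a sequence of points whose distances from $v_r$ tend to $\theta_ru_*$. On the segments joining them to $v_r$, there are points of $U_r$ at vanishing distance from them. By (A7),

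$$\delta_{rs}\ge1-\rho'\theta_r\quad\text{for some }s\ne r.\tag{A9}$$

Put $\gamma=W(1-\rho')-W_*>0$, and let $r$ attain $\theta=\min_t\theta_t$. If $\theta=1$, then (A8) gives $\Lambda\ge W_*+\gamma$. Otherwise take $s$ from (A9), and use (A8) for all other pairs:

$$\Lambda\ge W(1-\rho')\theta+\pi_r\pi_s(1-\theta)\ge W_*+\gamma\theta.$$

For a second bound, take $t\notin\{r,s\}$. Some pair containing $t$ has $\delta\ge(1-\rho')/2$, by (A8) if $\theta_t=1$ and by (A9) otherwise. Hence

$$\Lambda\ge W_*(1-\theta)+W_*(1-\rho')/2.$$

Use the first bound if $\theta\ge(1-\rho')/4$ and the second otherwise. In every case,

$$\Lambda\ge W_*+\min\{\gamma,W_*\}(1-\rho')/4.$$

The score of the partition is $W-\Lambda$, so $V_{\rm sep}<V_{\rm mer}$.

It remains to identify the estimator. Call a pair $\{r,s\}$ *defective* for a selection $\kappa$ if $D_{\kappa(r)\kappa(s)}<1$. By (A5), every selection is non-injective and has $F(\kappa)=W-W_*$. It therefore has exactly one defective pair. This pair satisfies $\kappa(r)=\kappa(s)$ and $\pi_r\pi_s=W_*$.

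Fix $\kappa$, its defective pair $\{r,s\}$, and $t\notin\{r,s\}$. Let $k$ be present at $v_t+u_*(v_r-v_t)$. By (A2), (A6) and (A7),

$$D_{k\kappa(r)}=D_{k\kappa(s)}<1,\qquad D_{k\kappa(t)}\le u_*^q+\rho'/2<1.$$

Suppose $C_{t'k}>0$ for some $t'$, and replace $\kappa(t')$ by $k$. In the new selection, $t'$ forms a defective pair with every member of $\{r,s,t\}\setminus\{t'\}$. There are at least two such members, which is a contradiction. Thus $\omega_k=0$.

The selection $\kappa$ takes $K-1$ values, so it covers all the remaining communities. If a row of $C$ were positive at two communities $l\ne l'$, then (A3) would give $D_{ll'}=0$, and $\kappa$ would have a second defective pair. Hence $\kappa$ is the only selection, which is the stated structure. The merged pair has the two smallest proportions, so the error tends to $\min_r\pi_r$. ∎

**Proof of Theorem 3.** Now $\Gamma(U_r,U_s)=\operatorname{dist}(U_r,U_s)$. Join $r$ and $s$ when this distance is zero. The resulting graph is connected because $\mathcal H$ is connected, so it has at least $K-1$ edges. With $d_*=\min_{r\ne s}|v_r-v_s|$, we obtain

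$$K^2(V_0-V_{\rm sep})\ge(K-1)d_*.$$

Merging a closest pair $r,s$ gives

$$K^2(V_0-V_{\rm mer})\le d_*+\sum_{t\ne r,s}\big||v_r-v_t|-|v_s-v_t|\big|<(K-1)d_*.$$

The last inequality is strict because some $v_t$ lies off the line through $v_r$ and $v_s$. Theorem 1(b) completes the proof. ∎

**Proofs for Examples 1–3.** For Example 1, pass to a subsequence on which Lemma 2(a) applies with $p=2$. Then $\lambda=\lim\Delta/(2\tau^2)$. Put

$$t_n=\min\{2\tau^2,\tau\sqrt{2\log n}\},\qquad b_n=2t_n-\frac{t_n^2}{2\tau^2}\in[t_n,2t_n].$$

We have $\Delta_n^*=\binom K2b_n$ and $t_n/\Delta\to t=\min\{1/\lambda,u_0\}$. Also, $1-\rho$ is the maximum of $2u-J(u)$ on $[0,1/2]$.

If $t\le1/2$, the maximum is attained at $t$ and equals $\lim b_n/\Delta$. If $t>1/2$, both $1-\rho$ and $\liminf b_n/\Delta$ exceed $1/2$. Since $1-\rho_*=1/\binom K2\le1/3$, Theorem 2 gives the claim in both cases.

In Example 2, $\log T_n=2L$ and $\Delta_n^*=0.21\log n$, while $\Delta=0.2\log n$. So the estimator merges. Since $\max_i|Z_i|\le(1+o_P(1))\sqrt{2\log n}$, w.h.p. all within-cluster distances are below $0.09\log n$ and all between-cluster distances are above $0.11\log n$.

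For Example 3, suppose that one of the stated iterated limits fails. It then fails along a sequence with $\Delta\to\infty$ and $n$ growing as fast as we please. Choose $n$ so that $\log T_n\ge2L$ and $\Delta^2=o(\log n)$. Assumptions 1 and 2 hold, and Lemma 2 applies, with $u_0=\infty$ in part (a). For $u>0$, the four rows of Table 1 have $J(u)=\infty$, $u/\tau$, $0$ and $u^2/(2\tau^2)$, respectively. Minimizing $(1-2u)^q+J(u)$ gives the listed values of $\rho$. Comparing them with $\rho_*=(K+1)(K-2)/(K(K-1))$ in Theorem 2 yields the stated limit, a contradiction. ∎
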